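# Near ties and the consistency of fully robust Bayesian location-scale models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Super heavy tails allow a Bayesian location-scale model to discard outliers that move to infinity in a sample of fixed size. We determine what such a model does when the sample grows and the data are i.i.d. from an arbitrary distribution $P$ without atoms. For symmetric densities with L-exponentially varying tails of index $\gamma<1$ and the prior $1/\sigma$, the answer depends on one random variable $N$, which measures the largest sample that two close observations can outweigh. If $\mathbb EN^2<\infty$, the posterior almost surely concentrates on the pseudo-true parameter values, and a Bernstein–von Mises theorem holds under local regularity conditions. If $\mathbb EN^2=\infty$, the posterior of the scale almost surely collapses to zero along a subsequence. The condition holds for every bounded density, whatever its tails. For $0<\gamma<1$ and $P$ of bounded support, it is the finiteness of a logarithmic energy. For priors that behave like $\sigma^{a-1}$, $a\ge0$, pairs are replaced by groups of $\lfloor a\rfloor+2$ observations.

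We also show that no positive, continuous, symmetric error density that fully rejects an outlier avoids the difficulty. An arbitrarily small contamination that is smooth, symmetric and has all moments sends the posterior of the location to infinity, under every prior of full support that yields a proper posterior.

**Key words:** Bayesian inference, Outlier, Near ties, Misspecification, Posterior consistency, Bernstein–von Mises theorem, L-exponentially varying functions.

## 1 Introduction

The idea that Bayes' theorem can reject an outlier by itself goes back to De Finetti (1961), Dawid (1973) and O'Hagan (1979); see O'Hagan and Pericchi (2012) for a review. When the scale is unknown, Student tails reject an outlier only in part (Andrade and O'Hagan, 2011). Desgagné (n.d.) proposed L-exponentially varying tails of index $\gamma<1$ to obtain full rejection. Desgagné (2015) proved full rejection for $\gamma=0$ and outliers that move linearly. Gagnon, Desgagné and Bédard (2020), Hamura, Irie and Sugasawa (2022) and Gagnon (2025) treated regression.

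In these theorems the sample size is fixed, and the conclusion is usually read as a breakdown point near one half. A robust model, however, is meant for data whose distribution is unknown. One would like to know for which distributions its posterior settles down as data accumulate.

The obstacle lies at the boundary of the parameter space. Result c) of the theorem of Desgagné (n.d.), left unproved there, asserts that $\sigma$ times the posterior density vanishes at the boundary. We show that it is instead unbounded near every observation. The general theory of misspecified posteriors (Berk, 1966; Bunke and Milhaud, 1998; Kleijn and van der Vaart, 2012) controls the boundary through sufficient conditions, such as domination or the existence of tests. It does not say when these peaks carry mass.

The closest large-sample results that we know concern other models: Student regression (Gagnon and Hayashi, 2023), M-posteriors (Marusic, Avella Medina and Rush, 2025), and Tukey's loss with a separately estimated scale (Gagnon and Desgagné, 2026). It is also known that a Student likelihood degenerates when a large enough fraction of the data is exactly tied (Kent and Tyler, 1991; Fernández and Steel, 1999). With super heavy tails a single pair can do this, and the tie need not be exact. Our main result is a necessary and sufficient condition for consistency, which determines how close the observations may come to each other.

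Section 2 gives two properties of super heavy tails, and Section 3 describes the model. The two main theorems are stated in Section 4 and proved in Section 5. Section 6 makes the condition explicit, applies it to log-GEP data, and gives a sufficient condition for regression.

## 2 Super heavy tails

Throughout, $f$ is a positive, continuous and symmetric probability density on $\mathbb R$. For $\theta=(\mu,\sigma)$ we write $f_\theta(y)=\sigma^{-1}f((y-\mu)/\sigma)$. Also, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 1** (Desgagné, n.d.). *We write $zf(z)\in L_{\gamma,\delta,\alpha}(\infty)$ if, for $z>1$,*
$$zf(z)=e^{-\delta(\log z)^\gamma}(\log z)^{-\alpha}S(z),$$
*where $S(z^x)/S(z)\to1$ as $z\to\infty$ for every $x>0$. Here $\gamma,\delta\ge0$, and $\gamma=0$ exactly when $\delta=0$.*

The case $\gamma=0$ includes the log-Pareto-tailed normal density of Desgagné (2015). If $\gamma<1$, then $zf(z)$ is slowly varying.

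**Proposition 1.** *Let $zf(z)\in L_{\gamma,\delta,\alpha}(\infty)$ with $\gamma<1$. There is a concave $C^1$ function $\ell$ on $[0,\infty)$, with $\ell(0)=0$, such that*

i) $c/(1+t)\le\ell'(t)\le1$ *and* $\int_0^\infty e^{-\ell(t)}dt<\infty$,

ii) *as $t\to\infty$, $\ell(t)\sim\delta t^\gamma$ if $\gamma>0$, and $\ell(t)\sim\alpha\log t$ if $\gamma=0$,*

iii) *with $\varphi(t)=t+\ell(t)$, the function $\log f(z)+\varphi(\log_+|z|)$ is bounded on $\mathbb R$.*

*Proof.* The function $t^{-\alpha}S(e^t)$ is regularly varying with index $-\alpha$. By the smooth variation theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.8.2), it is asymptotically equivalent to $e^{\psi(\log t)}$, where $\psi$ is smooth, $\psi'\to-\alpha$ and $\psi''\to0$. For $\ell_0(t)=\delta t^\gamma-\psi(\log t)$ we have
$$t\ell_0'(t)=\delta\gamma t^\gamma+\alpha+o(1),\qquad t^2\ell_0''(t)=-\delta\gamma(1-\gamma)t^\gamma-\alpha+o(1).$$
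If $\gamma=0$, integrability of $f$ forces $\alpha\ge1$. So $\ell_0'$ is positive, decreasing and at most 1 beyond some $t_0$. Define $\ell$ by $\ell(0)=0$ and $\ell'(t)=\ell_0'(\max(t,t_0))$. Then $\ell-\ell_0$ is eventually constant, which gives ii) and iii). The integral in i) is finite by iii), because $f$ is integrable. □

**Proposition 2.** *Let $zf(z)$ be slowly varying at $\infty$. Then $|z|f(z)$ is bounded and $1/f(z)\le C(1+|z|)^2$. For all $\eta,L>0$ there is $c>0$ such that*
$$f_\theta(y)\ge c\,\sigma^\eta f(y)\qquad(y\in\mathbb R,\ |\mu|\le L,\ \sigma\le1).$$

*Proof.* Put $R(z)=(1+|z|)f(z)$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6), with positivity and continuity, gives
$$R(z')/R(z)\ge c\min(x,1/x)^\eta,\qquad x=(1+|z'|)/(1+|z|).$$
This yields the bound on $1/f$. It also yields $R(z)\le C\int_z^{2z}f\le C$ for $z\ge1$. Finally take $z=y$ and $z'=(y-\mu)/\sigma$. Then $(1+L)^{-1}\le x\le(1+L)/\sigma$, and $f_\theta(y)/f(y)=(\sigma x)^{-1}R(z')/R(z)$. □

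## 3 Context

i) The statistician models $\mathbf X_n=(X_1,\dots,X_n)$ as a sample from $f_\theta$, with $\theta\in\Theta=\mathbb R\times(0,\infty)$.

ii) The prior density is $\pi(\mu,\sigma)=\sigma^{a-1}h(\mu,\sigma)$, where $a\ge0$, $h$ is continuous, and $c(1+|\mu|+\sigma)^{-a'}\le h\le C$ for some $a'\ge0$.

iii) The observations are in fact i.i.d. from a distribution $P$, which need not belong to the model.

We put
$$q=\lfloor a\rfloor+2 .$$
The prior $1/\sigma$ has $q=2$. The flat prior has $q=3$, and so does a Cauchy prior on $\mu$ with a half-Cauchy prior on $\sigma$.

Write $Pg=\int g\,dP$, and define
$$m_\theta=\log(f_\theta/f),\qquad M(\theta)=Pm_\theta,\qquad Z_n(E)=\int_E\exp\Big\{\sum_{i=1}^nm_\theta(X_i)\Big\}\pi(\theta)\,d\theta .$$
With $Z_n=Z_n(\Theta)$, the posterior is $\pi(E\mid\mathbf X_n)=Z_n(E)/Z_n$.

For the densities of Proposition 1, $m_\theta(y)$ is bounded in $y$, locally uniformly in $\theta$. So $M$ is finite and continuous for every $P$. Its maximizers form the set $\Theta^*$ of *pseudo-true values*. They minimize the Kullback–Leibler divergence from $P$ whenever that divergence is finite. The posterior is proper if $n\ge q$ and the observations are distinct (see Section 5.1).

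Finally, define
$$\kappa(\theta)=\max\{1,-M(\theta)\},\qquad \nu(\theta)=\frac{\log_+(1/\sigma)}{\kappa(\theta)},$$
$$N=\sup\Big\{\nu(X_1,\sigma):\ \sigma\ge\max_{2\le i\le q}|X_i-X_1|\Big\}.$$

To interpret $N$, suppose that $q$ observations lie within $\sigma$ of $\mu$. They contribute about $\sigma^{-q}$ to the likelihood, on a set of prior mass about $\sigma^{1+a}$. The integer $q$ is the smallest for which the product diverges as $\sigma\to0$. Each other observation costs about $\kappa(\theta)$ in log-likelihood. Up to a constant factor, $N$ is therefore the largest sample size at which $X_1,\dots,X_q$ outweigh all the other data.

## 4 Consistency or collapse

**Theorem 1.** *In the context of Section 3, suppose that*

i) $zf(z)\in L_{\gamma,\delta,\alpha}(\infty)$ *with* $\gamma<1$,

ii) *$P$ has no atom.*

*Then the following results hold.*

a) *If $\mathbb EN^q<\infty$, then $\Theta^*$ is nonempty and compact. For every open $G\supset\Theta^*$ there is $c>0$ such that, almost surely, $\pi(G^c\mid\mathbf X_n)\le e^{-cn}$ for all large $n$.*

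b) *If $\mathbb EN^q=\infty$, then almost surely there is a subsequence along which $\pi(\sigma<s\mid\mathbf X_n)\to1$ for every $s>0$.*

c) *If $\lambda^q\Pr(N>\lambda)\to0$ as $\lambda\to\infty$, then $\Theta^*$ is nonempty and compact, and $\pi(G^c\mid\mathbf X_n)\to0$ in probability for every open $G\supset\Theta^*$. Otherwise, for every $s>0$,*
$$\limsup_n\Pr\{\pi(\sigma<s\mid\mathbf X_n)>1/2\}>0.$$

d) *Suppose that $\lambda^q\Pr(N>\lambda)\to0$, that $\Theta^*=\{\theta^*\}$, and that $M$ has a second-order expansion at $\theta^*$ with negative definite Hessian $-H$. Suppose also that $\log f$ is locally absolutely continuous and differentiable off a countable set, with $|(\log f)'(z)|\le C/(1+|z|)$. Put $\Delta_n=n^{-1/2}\sum_i\nabla m_{\theta^*}(X_i)$. Then the total variation distance between the posterior law of $\sqrt n(\theta-\theta^*)$ and $\mathcal N(H^{-1}\Delta_n,H^{-1})$ tends to 0 in probability.*

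Results a) and b) say that $\mathbb EN^q<\infty$ is necessary and sufficient for almost sure consistency. Result c) is the corresponding statement in probability. Result d) shows that the unbounded likelihood then leaves no mark on the limiting law. No assumption is made on the tails of $P$, and the prior matters only through the integer part of $a$.

For example, take the prior $1/\sigma$, $0<\gamma<1$ and $P$ of bounded support. By Section 6, the condition in a) is
$$\iint\Big(\log_+\frac1{|x-y|}\Big)^{2(1-\gamma)}P(dx)P(dy)<\infty .$$
For $\gamma=1/2$, this says that $P$ has finite logarithmic energy.

The mechanism is already visible for fixed $n$. Take the prior $1/\sigma$ and a small $\eta$. Proposition 2 gives
$$\sigma\pi(x_1,\sigma\mid\mathbf x_n)\ge c\,\sigma^{-1+(n-1)\eta}\to\infty\qquad(\sigma\to0),$$
so result c) of Desgagné (n.d.) does not hold. Likewise, two outliers at $\omega$ and $\omega+s$ give the box $[\omega,\omega+s]\times[s,2s]$ an unnormalized mass of at least $c_\omega s^{-1+(n-2)\eta}$. If $s\to0$ fast enough as $\omega\to\infty$, the posterior leaves every compact set. Rejection at arbitrary rates therefore needs some separation between the outliers.

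One might hope to remove the difficulty with another density, or with a prior that decays quickly at $\sigma=0$, such as the inverse gamma. The next theorem rules out both. Its hypothesis is forced by full rejection. Indeed, suppose that, under a positive prior, the posterior density converges pointwise to that of the reduced sample as one observation $y$ tends to $\infty$. Then $f_\theta(y)/f(y)\to1$ for all $\theta$, and the case $\mu=0$ says that $zf(z)$ is slowly varying.

**Theorem 2.** *Let $zf(z)$ be slowly varying at $\infty$. There is a symmetric $C^\infty$ density $p_1$, with all moments finite and depending only on $f$, that has the following property. Suppose that*

i) *$P$ has density $(1-\epsilon)p_0+\epsilon p_1$, where $0<\epsilon\le1$ and $p_0$ is a density with $p_0/f$ bounded,*

ii) *the prior, which need not be of the form in Section 3, gives positive mass to every nonempty open set, and is proper or becomes proper after finitely many observations.*

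*Then, almost surely, $\pi(|\mu|\le L\mid\mathbf X_n)\to0$ for every $L$.*

The density $p_0$ may be normal, Student or $f$ itself. Thus, under i.i.d. contamination, the large-sample breakdown point of the location is zero. When $p_0$ is standard normal, the sample mean converges to the centre of symmetry while the robust posterior diverges. Freedman and Diaconis (1982) found M-estimators that oscillate under symmetric multimodal distributions. Here the contamination is arbitrarily small and the error is unbounded.

## 5 Proofs of Theorems 1 and 2

### 5.1 Preliminary lemmas

In Sections 5.1 to 5.4, conditions i) and ii) of Theorem 1 are in force. Constants depend only on $f$, $P$ and the prior, unless a subscript shows otherwise.

We put $t=\log(1/\sigma)$. From now on, $\kappa$, $\nu$ and the functions defined below are written in the coordinates $(\mu,t)$. Let
$$Q(\mu,t)=P([\mu-e^{-t},\mu+e^{-t}]),\qquad \bar Q(t)=\sup_\mu Q(\mu,t),\qquad U(\mu,t)=\int_0^{t_+}Q(\mu,u)\,du,$$
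$$r=\log\{2(1+|\mu|+\sigma)\},\qquad D=r+\ell(t_+).$$
Since $P$ has no atom, $\bar Q(t)\to0$ as $t\to\infty$. Fix $L_0$ with $P([-L_0,L_0])\ge3/4$.

By Proposition 1, $m_\theta(y)$ differs by a uniformly bounded amount from
$$w_\theta(y)=t-\varphi\big((t+\log|y-\mu|)_+\big)+\varphi(\log_+|y|).$$
Let $W(\theta)=Pw_\theta$. We replace $M$ by $W$ in the definitions of $\kappa$, $\nu$ and $N$. This changes them by bounded factors, so the conditions of the theorem are unaffected.

We use three properties of $w$. First, since $1\le\varphi'\le2$,
$$\sup_y|w_\theta(y)-w_{\theta'}(y)|\le C\quad\text{if }|\mu'-\mu|\le4\sigma\text{ and }\sigma/2\le\sigma'\le2\sigma. \tag{1}$$

Second, $\partial_tw_\theta(y)$ equals 1 if $|y-\mu|<\sigma$, and equals $-\ell'(t+\log|y-\mu|)$ if $|y-\mu|>\sigma$. Hence
$$\partial_tW=Q(\mu,t)-\int_{|y-\mu|>\sigma}\ell'(t+\log|y-\mu|)\,P(dy),\qquad|\partial_tW|\le1. \tag{2}$$

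Third, let $X_j$ be an observation nearest to $\mu$. Then $|X_i-X_j|\le2|X_i-\mu|$ for all $i$, so $m_\theta(X_i)\le w_{(X_j,\sigma)}(X_i)+C$. With $S_j(t)=\sum_{i\ne j}w_{(X_j,\sigma)}(X_i)$, this gives
$$\exp\Big\{\sum_im_\theta(X_i)\Big\}\pi(\theta)\,d\theta\le C^n\,\frac{e^{S_j(t)-at}}{f(X_j)}\,f_\theta(X_j)\,d\mu\,dt. \tag{3}$$
The factor $f_\theta(X_j)$ integrates to 1 in $\mu$. For fixed distinct data, $S_j(t)=-(n-1)\ell(t)+O(1)$ as $t\to\infty$, and $S_j(t)=(n-1)t+O(1)$ as $t\to-\infty$. So the posterior is proper for $n\ge q$.

The first lemma separates the contribution of points close to $\mu$ from the rest.

**Lemma 1.** *We have $|w_\theta-g_\theta-b_\theta|\le C$, where*
$$g_\theta(y)=\int_0^{t_+}\varphi'(t-u)\,1\{|y-\mu|\le e^{-u}\}\,du$$
*and*

i) $0\le g_\theta\le2t_+$, *and* $U\le Pg_\theta\le(1+\ell(t)/t)U\le2U$ *for* $t>0$,

ii) *the supremum norm and the total variation of $b_\theta$ are at most $CD$,*

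iii) $Pb_\theta\le-(1-\eta)D+C_\eta$ *for every* $\eta>0$.

*Consequently,*
$$\kappa\le CD,\qquad W\le-D/2+2U+C,\qquad D\le2\kappa+4U+C. \tag{4}$$

*Proof.* We have $Pg_\theta=\int_0^{t_+}\{1+\ell'(t-u)\}Q(\mu,u)\,du$. The first factor is nondecreasing in $u$ and the second is nonincreasing. Chebyshev's integral inequality gives i).

Put $s=\log_+|y|$ and $s'=\log_+|y-\mu|$. Direct computation gives
$$w_\theta(y)-g_\theta(y)=t-\varphi((t+s')_+)+\varphi(s). \tag{5}$$
For $|y|\le e^r$, let $b_\theta(y)$ be the right side of (5). There $s$ and $s'$ lie in $[0,r+1]$, and each has at most two monotone pieces. So $b_\theta=-\ell(t_+)+O(r)$, with variation $O(r)$.

For $|y|>e^r$, we have $s'=s+O(1)$ and $s+t>0$. There we put $b_\theta(y)=\ell(s)-\ell(s+t)$. By concavity, this is monotone in $|y|$ and bounded in absolute value by $\ell(|t|)\le D$. This proves ii).

For $|y|\le L$, the right side of (5) is at most
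$$-\max(s',-t)-\ell(t_+)+C_L\le-D+C_L .$$
Use this bound on $[-L,L]$ and ii) elsewhere. A large $L$ gives iii). The inequalities (4) follow from i)–iii), because $D\ge\log2$. □

The next lemma expresses the conditions on $N$ through disjoint intervals. To a half-open dyadic interval $I$ attach the parameter $\theta_I$ whose location is the left endpoint of $I$ and whose scale is $|I|$. For $k\ge0$, let $\mathcal I_k$ be the family of maximal dyadic intervals with $\nu(\theta_I)\ge2^k$. Maximal intervals exist because $\nu(\theta_I)=0$ when $|I|\ge1$, and they are disjoint. Put
$$e_k=2^{kq}\sum_{I\in\mathcal I_k}P(I)^q .$$

**Lemma 2.** *There is $C_0\ge2$ such that:*

i) *if $\nu(\theta)\ge C_02^k$, then $[\mu-\sigma,\mu+\sigma]$ is covered by a member of $\mathcal I_k$ that contains $\mu$ and at most two members adjacent to it,*

ii) $\mathbb EN^q<\infty$ *if and only if* $\sum_ke_k<\infty$,

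iii) $\lambda^q\Pr(N>\lambda)\to0$ *if and only if* $e_k\to0$.

*Proof.* Consider the dyadic interval that contains $\mu$ and has length in $[\sigma,2\sigma)$, together with its two neighbours. These three cover $[\mu-\sigma,\mu+\sigma]$. Since $t\ge\nu(\theta)\ge2$, (1) shows that each has $\nu(\theta_I)\ge c\nu(\theta)$. This proves i).

By (1), if $X_1,\dots,X_q$ all lie in one member of $\mathcal I_k$, then $N\ge c2^k$. Together with i), this gives
$$3^{-q}\Pr(N>C_02^k)\le\sum_{I\in\mathcal I_k}P(I)^q\le\Pr(N\ge c2^k).$$
Points ii) and iii) follow. □

### 5.2 Proof of result a) of Theorem 1

We first show that the condition on $N$ forces regularity of $W$.

**Lemma 3.** *If $e_k\to0$, then*

i) $\int_0^t\nu(\mu,u)^{-3/4}du\le C\kappa(\mu,t)\,\nu(\mu,t)^{1/4}$ *for* $t>0$,

ii) $D\le C\kappa\,(1+\nu^{1/4})$ *on* $\Theta$,

iii) *$W(\theta)\to-\infty$ as $\theta$ leaves the compact subsets of $\Theta$.*

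*Proof.* If $C_02^k\le\nu<C_02^{k+1}$, Lemma 2 i) gives $Q\nu\le6C_0e_k^{1/q}$. Since also $\bar Q(t)\to0$,
$$Q\nu\le C\ \text{ on }\Theta,\qquad\sup_\mu Q(\mu,t)\nu(\mu,t)\to0\quad(t\to\infty). \tag{6}$$

For i), choose $u_0$ such that $Q(\mu,u)\le\kappa(\mu,u)/(10u)$ for all $\mu$ and all $u\ge u_0$. By (2), $\partial_u\kappa\ge-Q$ almost everywhere. So $u^{1/10}\kappa(\mu,u)$ is nondecreasing for $u\ge u_0$. Moreover $\kappa$ is at least 1 and is 1-Lipschitz in $u$. Hence
$$\kappa(\mu,u)\le(1+u_0)(t/u)^{1/10}\kappa(\mu,t)\qquad(0<u\le t).$$
Therefore $\nu(\mu,u)^{-3/4}\le C(t/u)^{33/40}\nu(\mu,t)^{-3/4}$. Integrate in $u$ and use $t=\kappa\nu$.

For ii), (6) gives $Q\le Q^{3/4}\le C\nu^{-3/4}$. So $U\le C\kappa\nu^{1/4}$ by i), and (4) applies.

For iii), put $r_0=\log(4+4|\mu|)$. If $t\ge r_0$ and $\bar Q(t)\le1/4$, the set $\{|y|\le L_0,\ |y-\mu|>\sigma\}$ has probability at least $1/2$. Proposition 1 i) and (2) then give
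$$\partial_tW\le Q-2c_0/t$$
for a constant $c_0>0$.

Fix $A\ge1$. By (6) there is $u_A$ such that $\bar Q(t)\le1/4$ and $Q\le c_0\kappa/(At)$ for $t\ge u_A$. Put $t^\circ=\max(r_0,u_A)$.

For $t\le t^\circ$, we have $U\le r/8+C_A$, because $\bar Q\to0$. So (4) gives $W\le-r/4+C_A$.

For $t\ge t^\circ$, we have $\partial_tW\le-c_0/t$ wherever $W\ge-A$. Hence
$$W(\mu,t)\le\max\{-A,\ -r_0/4+C_A-c_0\log(t/t^\circ)\}.$$
Thus $r$ and $t$ are bounded above on $\{W>-A\}$, and this set is relatively compact in $\Theta$. □

We next compare the sample with $P$ at all relevant scales at once. Let $P_n$ be the empirical distribution.

**Lemma 4.** *Suppose that $e_k\to0$. For $0<\varepsilon\le1$, let $\Omega_n$ be the event on which:*

i) $|P_n(J)-P(J)|\le n^{-1/3}$ *for every interval $J$,*

ii) $nP_n([\mu-\sigma,\mu+\sigma])\le nQ(\theta)+C\{n/\nu(\theta)\}^{3/4}$ *whenever* $0<\nu(\theta)\le n$,

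iii) *whenever $j\le n$ and $\nu(X_j,t)\ge\varepsilon n$, the interval $[X_j-e^{-t},X_j+e^{-t}]$ contains fewer than $q$ of $X_1,\dots,X_n$.*

*For a suitable $C$, which does not depend on $\varepsilon$, we have $\Pr(\Omega_n)\to1$. If $\sum e_k<\infty$, then almost surely $\Omega_n$ holds for all large $n$.*

*Proof.* Point i) holds almost surely for large $n$, by the Dvoretzky–Kiefer–Wolfowitz inequality. For the other points, we bound the probability of a failure at some $n\in(2^{m-1},2^m]$. It suffices that the bounds tend to 0, and that they be summable in $m$ when $\sum e_k<\infty$.

For iii), a union bound over $q$-tuples gives $2^{mq}\Pr(N\ge\varepsilon2^{m-1})$. This has the required properties by Lemma 2.

For ii), choose $k_0$ such that $e_k\le1$ for $k\ge k_0$. Let $k_0\le k\le m$ and $I\in\mathcal I_k$, so that $P(I)\le2^{-k}$. Put $z=2^{m-k}$ and $\xi=2^mP(I)\le z$. Let
$$\Gamma_I=\max_{n\le2^m}\ \sup_{J\subset I}\ n\{P_n(J)-P(J)\},$$
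where $J$ runs over intervals. We claim that
$$\Pr(\Gamma_I>q+3+z^{3/4})\le C\xi^qz^{-q-1}. \tag{7}$$

Suppose first that $\xi\le1$. The event requires at least $l=\lceil q+z^{3/4}\rceil$ of the first $2^m$ observations to lie in $I$. Its probability is at most $\xi^l/l!$, which gives (7).

Suppose next that $\xi>1$. Cut $I$ into $z$ intervals of equal probability. Enlarge $J$ to a union of these intervals, and round $n$ up to a multiple of $2^k$. This does not decrease $nP_n(J)$, and it increases $nP(J)$ by at most 3. There remain at most $z^3$ binomial variables, each with mean at most $z$. Bernstein's inequality bounds the probability by $z^3e^{-\sqrt z/3}$, which again gives (7).

Summing (7) over $I$ and $k$ gives at most $C\sum_{k\le m}e_k2^{k-m}$, which has the required properties.

Suppose that none of the events in (7) occurs. If $C_02^k\le\nu(\theta)<C_02^{k+1}$ with $k\ge k_0$, and $\nu(\theta)\le n$, then $k\le m$ and $z\le4C_0n/\nu(\theta)$. Point ii) follows from Lemma 2 i). If $\nu(\theta)<C_02^{k_0}$, point ii) follows from point i). □

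**Lemma 5.** *Suppose that $e_k\to0$, and let $\varepsilon$ be small enough. For every $A'>0$ there is a compact $B\subset\Theta$ such that $Z_n(B^c)\le e^{-A'n}$ on $\Omega_n$ for all large $n$.*

*Proof.* Fix $j\le n$, and evaluate $W,\kappa,\nu,D$ at $\mu=X_j$. By (4), $\nu(X_j,t)\to\infty$ as $t\to\infty$. Let $t_j$ be the first $t$ at which $\nu(X_j,t)=\varepsilon n$. Then $t_j\ge\varepsilon n$.

Consider first $t\le t_j$. Lemma 4 ii) and Lemma 3 i) give
$$\sum_{i\ne j}g_\theta(X_i)\le nPg_\theta+Cn^{3/4}\kappa\nu^{1/4}\le nPg_\theta+C\varepsilon^{1/4}n\kappa .$$
Lemma 4 i) and Lemma 1 ii) give
$$\sum_{i\ne j}b_\theta(X_i)\le nPb_\theta+Cn^{2/3}D .$$
By Lemma 3 ii), $D\le Cn^{1/4}\kappa$. By Lemma 3 iii), $W$ is bounded above, so $W\le C-\kappa$. Hence, for a small fixed $\varepsilon$ and all large $n$,
$$S_j(t)+(a+3)D\le Cn-n\kappa/2\qquad(t\le t_j). \tag{8}$$
Since $e^{-at}\le e^{aD}$ and $1/f(X_j)\le Ce^{2D}$, we obtain
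$$e^{S_j(t)-at}/f(X_j)\le e^{Cn-n\kappa/2}\,e^{-D}\qquad(t\le t_j). \tag{9}$$
Note that $\int_{\mathbb R}e^{-D}dt\le C$.

Consider next $t>t_j$. By Lemma 4 iii), at most $q-2\le a$ other observations lie within $e^{-t_j}$ of $X_j$. Their terms in $S_j$ grow at rate at most 1 each. All other terms are nonincreasing for $t>t_j$.

Among the latter, choose one with $|X_i|\le L_0$, which is possible for large $n$. Put $\rho=|X_i-X_j|$. Then
$$S_j(t)-at\le S_j(t_j)+\ell(t_j+\log\rho)-\ell(t+\log\rho),$$
and $\ell(t_j+\log\rho)\le D(X_j,t_j)+C$. By (8) and the integrability of $e^{-\ell}$,
$$\int_{t_j}^\infty\frac{e^{S_j(t)-at}}{f(X_j)}\,dt\le\exp\{Cn-n\kappa(X_j,t_j)/2\}. \tag{10}$$

Now fix a large $A$. By Lemma 3 iii), the set $\{\kappa\le A\}$ lies in a rectangle $|\mu|\le\Lambda_0$, $1/\Lambda_0\le\sigma\le\Lambda_0$. For large $n$ we therefore have $\kappa(X_j,t_j)>A$ for all $j$.

Assign to each $\theta$ the index $j$ of an observation nearest to $\mu$. By (3), (9) and (10), the parameters with $\kappa(X_j,t)>A$ contribute at most $e^{Cn-An/2}$ to $Z_n$. Here $C$ does not depend on $A$.

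Let $B=[-\Lambda,\Lambda]\times[1/\Lambda_0,\Lambda_0]$. The remaining parameters in $B^c$ have $|\mu|>\Lambda$, with $(X_j,\sigma)$ in the rectangle above. For these, and for every $i\ne j$,
$$m_\theta(X_i)\le w_{(X_j,\sigma)}(X_i)+C\le C_A .$$
At least $n/2$ of the indices $i\ne j$ have $|X_i|\le L_0$. For them, $m_\theta(X_i)\le C-\log(\Lambda-L_0)$, because $|z|f(z)$ is bounded. Also, the prior integral of $f_\theta(X_j)/f(X_j)$ over $1/\Lambda_0\le\sigma\le\Lambda_0$ is at most $C_A$.

These parameters therefore contribute at most $e^{C_An}(\Lambda-L_0)^{-n/2}$. Choose $A$, and then $\Lambda$, large enough. □

We can now prove result a). By Lemmas 2 and 3, $M$ attains its maximum $M^*$, and $\Theta^*$ is compact.

On a compact set of parameters, $m_\theta(y)$ is bounded and is continuous in $\theta$. So $P_nm_\theta\to M(\theta)$ uniformly on that set, almost surely. Since the prior is positive and continuous, $\liminf n^{-1}\log Z_n\ge M^*$. Similarly, for every compact $B$,
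$$\limsup n^{-1}\log Z_n(B\setminus G)\le\sup_{B\setminus G}M<M^* .$$
Take $B$ from Lemma 5, with $-A'<M^*$. Lemma 4 completes the proof. □

### 5.3 Proof of result b) of Theorem 1

We first bound the mass away from $\sigma=0$. This step needs no condition on $N$. Suppose that the inequality in Lemma 4 i) holds, as it does almost surely for large $n$. For $\sigma\ge s$ and large $n$, Lemma 1 gives $P_nm_\theta\le C_s-D/4$. Since $D\ge r$, integration gives
$$Z_n(\{\sigma\ge s\})\le e^{C_sn}. \tag{11}$$

We now bound $Z_n$ from below. Put $\eta=(q-1-a)/4$, which is positive. Fix a large power of two $A$, and for large $k$ put $n=2^k/A$.

For $I\in\mathcal I_k$, write $w_I,t_I,\kappa_I,D_I$ for the values at $\theta_I$. Then $t_I\ge2^k\kappa_I=An\kappa_I$. By (4), and because $\bar Q\to0$, we have $D_I/t_I\to0$ as $k\to\infty$, uniformly in $I\in\mathcal I_k$. In particular $|w_I|\le C_1t_I$, by Lemma 1.

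Let $S$ be a set of $q$ indices in $(n/2,n]$. Let $E_{S,I}$ be the event that
$$X_i\in I\ \text{ for all }i\in S,\qquad\sum_{i\le n,\ i\notin S}w_I(X_i)\ge-n\kappa_I-\eta t_I .$$

Feige (2006, Theorem 1) proved that independent nonnegative variables $Y_i$ with means at most 1 satisfy
$$\Pr\Big(\sum Y_i<\sum\mathbb EY_i+x\Big)\ge\min\Big\{\frac x{1+x},\frac1{13}\Big\}\qquad(x>0).$$
Apply this to $Y_i=\{C_1t_I-w_I(X_i)\}/(2C_1t_I)$ for $i\notin S$, with $x=\eta/(2C_1)$. Since $Pw_I\ge-\kappa_I$, we get
$$\Pr(E_{S,I})\ge cP(I)^q. \tag{12}$$

The box $I\times[|I|,2|I|]$ has prior mass at least $c\exp\{-(1+a)t_I-a'D_I\}$. For large $k$, this exceeds $\exp\{-(1+a+\eta)t_I\}$. Also, $w_I\ge t_I$ on $I$. By (1), on $E_{S,I}$,
$$\log Z_n\ge(q-1-a-2\eta)t_I-n\kappa_I-Cn\ge(2\eta A-1)n\kappa_I-Cn\ge\eta An, \tag{13}$$
provided that $A$ is large.

Let $V_k'$ count the events $E_{S,I}$ that occur. Let $V_k\ge V_k'$ count the pairs $(S,I)$ with $X_i\in I$ for all $i\in S$. Its mean
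$$\xi_k=\binom{n/2}{q}\sum_{I\in\mathcal I_k}P(I)^q$$
lies between two constant multiples of $e_k/A^q$.

Two overlapping index sets can both be counted only if they use the same interval $I$. Hence
$$\mathbb EV_k^2\le\xi_k^2+C\sum_{l=q}^{2q-1}\sum_I\{nP(I)\}^l\le\xi_k^2+C\sum_{l=q}^{2q-1}\xi_k^{l/q}\le C(\xi_k+\xi_k^2).$$
By (12), $\mathbb EV_k'\ge c\xi_k$. For $G_k=\{V_k'>0\}$, the Cauchy–Schwarz inequality gives
$$\Pr(G_k)\ge(\mathbb EV_k')^2/\mathbb EV_k^2\ge c\min(1,\xi_k)\ge c\Pr(V_k>0). \tag{14}$$
If $\xi_k=0$, the last two lower bounds hold trivially.

The variables $V_k$ use disjoint blocks of observations, so they are independent. By (14), for $k\ne l$,
$$\Pr(G_k\cap G_l)\le\Pr(V_k>0)\Pr(V_l>0)\le C\Pr(G_k)\Pr(G_l).$$
If $\mathbb EN^q=\infty$, then $\sum\Pr(G_k)=\infty$, by Lemma 2 and (14). These two facts imply that infinitely many $G_k$ occur with positive probability (Kochen and Stone, 1964).

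By (13), the event $\{\limsup n^{-1}\log Z_n\ge\eta A\}$ has positive probability. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. As $A$ is arbitrary, $\limsup n^{-1}\log Z_n=\infty$ almost surely. Together with (11), this proves result b). □

### 5.4 Proofs of results c) and d) of Theorem 1

If $\lambda^q\Pr(N>\lambda)\to0$, then $e_k\to0$ and $\Pr(\Omega_n)\to1$. The argument at the end of Section 5.2 gives the first part of c).

Otherwise, $e_k$ is bounded away from 0 along a subsequence. Given $s$, choose $A$ large with $\eta A>C_s+1$. By (14), $\Pr(G_k)$ is bounded away from 0 along that subsequence. Inequalities (11) and (13) give the second part of c).

For d), result c) allows us to restrict the posterior to a small ball $|\theta-\theta^*|\le\eta$, where the argument is standard. On that ball, $m_\theta(y)$ is Lipschitz in $\theta$, uniformly in $y$. It is differentiable at $\theta^*$ for $P$-almost every $y$, since $P$ has no atom. Dominated convergence gives $P\nabla m_{\theta^*}=0$.

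Put $\Lambda_n(v)=nP_n(m_{\theta^*+v/\sqrt n}-m_{\theta^*})$. For such Lipschitz classes, van der Vaart (1998, Lemma 19.31, and Example 19.7 with Corollary 19.35) gives
$$\sup_{|v|\le K}\big|\Lambda_n(v)-v^\top\Delta_n+\tfrac12v^\top Hv\big|\to0\ \text{ in probability}\qquad(K\text{ fixed}),$$
$$\mathbb E\sup_{|v|\le K}|\Lambda_n(v)-\mathbb E\Lambda_n(v)|\le CK\qquad(K\le\eta\sqrt n).$$

For small $\eta$, we have $\mathbb E\Lambda_n(v)\le-2c|v|^2$ on $|v|\le\eta\sqrt n$. Apply Markov's inequality on dyadic shells. With probability at least $1-C/K$,
$$\Lambda_n(v)\le-c|v|^2\quad\text{for all }K\le|v|\le\eta\sqrt n .$$
The sequence $\Delta_n$ is tight, and the prior is continuous and positive. So the $L^1(dv)$ distance between
$$e^{\Lambda_n(v)}\pi(\theta^*+v/\sqrt n)\,1\{|v|\le\eta\sqrt n\}\quad\text{and}\quad\pi(\theta^*)\,e^{v^\top\Delta_n-v^\top Hv/2}$$
tends to 0 in probability. Normalizing gives d). □

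### 5.5 Proof of Theorem 2

Let $v_j\propto e^{-j^2}$, with $\sum_{j\ge1}v_j=1/2$. Put
$$p_1(y)=\sum_{j\ge1}v_j\{\psi_j(y)+\psi_j(-y)\},$$
where $\psi_j$ is a $C^\infty$ density supported in $[j,j+s_j]$, and $s_j\le1/4$ is chosen below. Then $p_1$ is smooth and symmetric, and all its moments are finite. By conditioning on finitely many observations, we may assume that the prior is proper.

Let $\theta\in B_j=[j,j+s_j]\times[s_j,2s_j]$. For $y\in[j,j+s_j]$ we have $m_\theta(y)\ge\log(1/s_j)-C$. For all $y$, Proposition 2 gives
$$m_\theta(y)\ge-\frac{v_j}{4j}\log(1/s_j)-C_j,$$
where $C_j$ does not depend on $s_j$.

If $j\ge1/\epsilon$, then almost surely $P_n([j,j+s_j])\ge v_j/(2j)$ for large $n$. In that case, on $B_j$,
$$P_nm_\theta\ge\frac{v_j}{4j}\log(1/s_j)-C_j-C\ge j,$$
provided that $s_j$ is small enough. This choice of $s_j$ depends only on $f$ and $j$. Each $B_j$ has positive prior mass, so $n^{-1}\log Z_n\to\infty$ almost surely.

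Now let $|\mu|\le L$. For $|y|>L+1$ we have $f_\theta(y)\le C/|y-\mu|\le C$. Hence, for every $\sigma$,
$$P(f_\theta/f)\le\sup\frac{p_0}f+\sup_{|y|\le L+1}\frac{p_1}f+C\int\frac{p_1}f=:K_L .$$
This constant is finite by Proposition 2. So $\mathbb EZ_n(\{|\mu|\le L\})\le K_L^n$. By Markov's inequality and the Borel–Cantelli lemma, $Z_n(\{|\mu|\le L\})\le(2K_L)^n$ for all large $n$, almost surely. Divide by $Z_n$. □

## 6 Explicit conditions, log-GEP data and regression

Put $T=\log_+\{1/\max_{2\le i\le q}|X_i-X_1|\}$, and recall $Q$ and $\bar Q$ from Section 5.1. We call $P$ *regular at infinity* if it has a bounded density outside some bounded interval.

**Proposition 3.** *Assume the conditions of Theorem 1.*

i) *Let $0<\gamma<1$. If $\mathbb ET^{q(1-\gamma)}<\infty$, then $\mathbb EN^q<\infty$. The converse holds if $P$ is regular at infinity.*

ii) *Let $\gamma=0$ and $\limsup_{u\to\infty}u\bar Q(u)<\alpha$. Then the same statements hold with $\mathbb E\{T/\log(e+T)\}^q$ in place of $\mathbb ET^{q(1-\gamma)}$.*

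iii) *Let $\gamma=0$ and $\liminf_{u\to\infty}uQ(\mu,u)>\alpha$ for some $\mu$. Then, almost surely, $\pi(\sigma<s\mid\mathbf X_n)\to1$ for every $s>0$.*

*In particular, result a) of Theorem 1 applies to every $P$ with a bounded density.*

*Proof.* In i) and ii), the moment condition is equivalent to $\mathbb EN_0^q<\infty$, where $N_0=T/\{1+\ell(T)\}$.

By (4), $N\ge c_LN_0$ when $|X_1|\le L$. If $P$ is regular at infinity and $L$ is large, then $\Pr(T>u,\ |X_1|>L)\le Ce^{-u}$. This proves the two converses.

For the direct statements, it suffices to show that $\kappa\ge c\{1+\ell(t)\}$ for $t\ge0$. Indeed, $t/\{1+\ell(t)\}$ is increasing, so this bound gives $N\le CN_0$. By Lemma 1, for $0<\eta<1$,
$$W\le-(1-\eta)\ell(t)+\{1+\ell(t)/t\}U+C_\eta .$$
In case i), $\bar Q(u)^q\le\Pr(T\ge u-\log2)=o(u^{-q(1-\gamma)})$. So $U=o(t^\gamma)$, uniformly in $\mu$. In case ii), $U\le\alpha'\log(1+t)+C$ for some $\alpha'<\alpha$. In both cases, Proposition 1 ii) gives the required bound.

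For iii), (5) and the subadditivity of $\ell$ give $W\ge U-\ell(t)-C_\mu$ for $t\ge0$. This tends to $\infty$ with $t$. So $\sup M=\infty$, and the uniform law of large numbers on compact sets gives $n^{-1}\log Z_n\to\infty$. Now use (11).

Finally, if $P$ has a bounded density, then $\bar Q(u)$ and $\Pr(T>u)$ decay exponentially. □

The threshold $\alpha$ can be seen within the log-GEP family of Desgagné (n.d.). Let $f$ have log-Pareto tails with exponent $\alpha$, and let the data have the log-GEP density
$$p(y)=\frac{\tau}{2y(\tau+|\log y|)^2},\qquad y>0,$$
where $\tau>0$. Then $Q(0,u)\sim\tau/(2u)$.

For large $u$, an interval of radius $e^{-u}$ centred above $u^qe^{-u}$ has probability $O(u^{-q})$. It follows that $\bar Q(u)\sim\tau/(2u)$ and $\Pr(T>u)=O(u^{-q})$. The moment in ii) is then finite, since $q\ge2$. So the posterior is consistent if $\tau<2\alpha$, and its scale collapses if $\tau>2\alpha$.

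For linear regression we obtain a sufficient condition only. Let $(\mathbf z_i,Y_i)$ be i.i.d. in $\mathbb R^d\times\mathbb R$. For $\theta=(\beta,\sigma)$, put
$$L_i(\theta)=\sigma^{-1}f((Y_i-\mathbf z_i^\top\beta)/\sigma),\qquad M(\theta)=\mathbb E\log L_1(\theta).$$

**Proposition 4.** *Let $zf(z)\in L_{\gamma,\delta,\alpha}(\infty)$ with $\gamma<1$. Suppose that*

i) *the conditional density of $Y$ given $\mathbf z$ is uniformly bounded,*

ii) $\mathbb E\log(1+|\mathbf z|+|Y|)<\infty$, *and* $\Pr(\mathbf z^\top v\ne0)>0$ *for all* $v\ne0$,

iii) *the prior density is positive, continuous and at most $C\sigma^{a-1}$ for some $a\ge0$.*

*Then the conclusions of result a) of Theorem 1 hold for the regression posterior.*

*Proof.* Slabs form a Vapnik–Chervonenkis class, so the uniform law of large numbers applies to them. Using i), ii) and the compactness of the unit sphere, we find $\rho_0,L>0$ and $c_1\in(0,1/2]$ such that the following holds almost surely for large $n$:

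- For every $\beta$, at least $n/2$ of the residuals $\rho_i=|Y_i-\mathbf z_i^\top\beta|$ exceed $\rho_0$.
- For every unit vector $v$, at least $c_1n$ indices have $|\mathbf z_i^\top v|>1/L$ and $|Y_i|<L$.

If $\rho_i>\rho_0$, Proposition 1 gives $L_i(\theta)\le Ce^{-\ell(t_+)}/(1+\sigma+\rho_i)$. At least $c_1n$ of these indices satisfy $1+\rho_i\ge c(1+|\beta|)$. This follows from the second property when $|\beta|$ is large, and from the first otherwise. Therefore
$$\prod_iL_i(\theta)\le C^nF(\theta)^n\prod_i\{1+L_i(\theta)\},\qquad F(\theta)=\frac{e^{-\ell(t_+)/2}}{(1+|\beta|+\sigma)^{c_1}} .$$

By i), $\mathbb EL_i(\theta)\le C$ for all $\theta$. The function $F$ tends to 0 as $\theta$ leaves compact sets, and some power of $F$ is integrable under the prior. Given $A$, we can thus choose a compact $B$ such that, for large $n$, the prior integral of the right side over $B^c$ has expectation at most $e^{-(A+1)n}$.

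By the Borel–Cantelli lemma, the unnormalized posterior mass of $B^c$ is eventually at most $e^{-An}$. By ii), the uniform law of large numbers holds on compact sets. It follows that $M\le-A$ outside $B$, so $M$ has a nonempty compact set of maximizers. The argument at the end of Section 5.2 completes the proof. □

## 7 Conclusion

For location-scale models with L-exponentially varying tails of index $\gamma<1$ and the priors of Section 3, we have characterized the atomless distributions under which the posterior is consistent, both almost surely and in probability. Heavy tails in the data do no harm to consistency as long as the density is bounded. The danger comes from a few observations that lie very close together. By Theorem 2, no positive, continuous, symmetric density that fully rejects an outlier is free of this danger, even under a proper prior of full support.

The results are asymptotic, and the distributions that cause failure do not have bounded densities. We make no claim about how often failure occurs at practical sample sizes. The exact condition for regression, where near ties become nearly exact fits, remains open.

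## 8 References

ANDRADE, J.A.A. and O'HAGAN, A. (2011) Bayesian robustness modelling of location and scale parameters, *Scandinavian Journal of Statistics*, **38**, 691-711.

BERK, R.H. (1966) Limiting behavior of posterior distributions when the model is incorrect, *Annals of Mathematical Statistics*, **37**, 51-58.

BINGHAM, N.H., GOLDIE, C.M. and TEUGELS, J.L. (1987) *Regular Variation*, Cambridge: Cambridge University Press.

BUNKE, O. and MILHAUD, X. (1998) Asymptotic behavior of Bayes estimates under possibly incorrect models, *Annals of Statistics*, **26**, 617-644.

DAWID, A.P. (1973) Posterior expectations for large observations, *Biometrika*, **60**, 664-667.

DE FINETTI, B. (1961) The Bayesian approach to the rejection of outliers, *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. **1**, Berkeley: University of California Press, pp. 199-210.

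DESGAGNÉ, A. (n.d.) *Full robustness to outliers in a Bayesian location-scale model*, manuscript, Université du Québec à Montréal.

DESGAGNÉ, A. (2015) Robustness to outliers in location-scale parameter model using log-regularly varying distributions, *Annals of Statistics*, **43**, 1568-1595.

FEIGE, U. (2006) On sums of independent random variables with unbounded variance and estimating the average degree in a graph, *SIAM Journal on Computing*, **35**, 964-984.

FERNÁNDEZ, C. and STEEL, M.F.J. (1999) Multivariate Student-t regression models: pitfalls and inference, *Biometrika*, **86**, 153-167.

FREEDMAN, D.A. and DIACONIS, P. (1982) On inconsistent M-estimators, *Annals of Statistics*, **10**, 454-461.

GAGNON, P. (2025) Simple proof of robustness for Bayesian heavy-tailed linear regression models, arXiv:2501.06349.

GAGNON, P. and DESGAGNÉ, A. (2026) Reconciling Bayesian and frequentist approaches to robustness against outliers, arXiv:2408.10478.

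GAGNON, P., DESGAGNÉ, A. and BÉDARD, M. (2020) A new Bayesian approach to robustness against outliers in linear regression, *Bayesian Analysis*, **15**, 389-414.

GAGNON, P. and HAYASHI, Y. (2023) Theoretical properties of Bayesian Student-t linear regression, *Statistics & Probability Letters*, **193**, 109693.

HAMURA, Y., IRIE, K. and SUGASAWA, S. (2022) Log-regularly varying scale mixture of normals for robust regression, *Computational Statistics & Data Analysis*, **173**, 107517.

KENT, J.T. and TYLER, D.E. (1991) Redescending M-estimates of multivariate location and scatter, *Annals of Statistics*, **19**, 2102-2119.

KLEIJN, B.J.K. and VAN DER VAART, A.W. (2012) The Bernstein-von Mises theorem under misspecification, *Electronic Journal of Statistics*, **6**, 354-381.

KOCHEN, S. and STONE, C. (1964) A note on the Borel-Cantelli lemma, *Illinois Journal of Mathematics*, **8**, 248-251.

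MARUSIC, J., AVELLA MEDINA, M. and RUSH, C. (2025) A theoretical framework for M-posteriors: frequentist guarantees and robustness properties, arXiv:2510.01358.

O'HAGAN, A. (1979) On outlier rejection phenomena in Bayes inference, *Journal of the Royal Statistical Society*, Ser. B, **41**, 358-367.

O'HAGAN, A. and PERICCHI, L. (2012) Bayesian heavy-tailed models and conflict resolution: a review, *Brazilian Journal of Probability and Statistics*, **26**, 372-401.

VAN DER VAART, A.W. (1998) *Asymptotic Statistics*, Cambridge: Cambridge University Press.
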